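# The distance matrices of the Max-D-Sliced Wasserstein distance, with applications to MDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which distance matrices can reach multidimensional scaling (MDS) when probability measures on $\mathbb R^d$, $d\ge2$, are compared by the Max-D-Sliced Wasserstein distance of order $p$. For $1\le p<2$, every finite metric occurs exactly. Moreover, the matrices of all $d$ Max-K-Sliced distances can be prescribed at once, subject only to two monotonicity conditions. For $p\ge2$, universality fails at a threshold that counts directions: all finite metrics with values in $\{1,\dots,\Delta\}$ occur for the Max-K-Sliced distance if and only if $\Delta\le K$. For every $p$, all metrics with strict triangle inequalities are realized exactly by point clouds. For compact spaces of dimension $\alpha\ge1$, the worst-case distortion has order $\alpha$.

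## 1. Introduction

This paper asks what the choice of a max-sliced metric implies about the output of MDS, before any data are seen. Martinez-Sermeno, Jaramillo and Van Horebeek [12] apply MDS to families of distributions compared by the Max-D-Sliced Wasserstein distance (Max-D-SW), which sums one-dimensional Wasserstein distances over the best orthonormal basis. Their pictures differ from those given by the Max-Sliced distance (Max-SW), although the two distances agree up to a factor $d$. Since MDS sees only a matrix of distances, we ask:

> Which matrices can Max-D-SW produce, and how are they tied to the Max-SW matrix of the same family?

*Wasserstein distances and finite metric spaces*

The closest earlier result concerns $W_p$ itself. Andoni, Naor and Neiman [1] proved that, for $p>1$, the $1/p$-th power of every finite metric embeds in $(\mathcal P_p(\mathbb R^3),W_p)$ with distortion arbitrarily close to one. For $1<p\le2$ they showed that this power cannot be increased. The embeddings below are isometric, involve no power of the metric, and exist already over the plane.

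*Sliced distances*

The averaged sliced distance of order 2 is Hilbertian [8], so its finite distance matrices are Euclidean. Letrouit and Mérigot [9] show that sliced distances are Hölder equivalent to $W_p$ under moment bounds. Carlier, Figalli, Mérigot and Wang [4] and Niles-Weed and Shkrob [16] obtain sharp Hölder exponents. They use perturbations with vanishing moments that are visible mainly near chosen directions. We borrow this idea, and combine it with the range theory of the Radon transform [7, 17] to control every projection exactly.

*The Max-K-Sliced Wasserstein distance*

Max-SW was introduced in [6]. Dai and Seljak [5] extended it to $K$ orthonormal directions, and Nguyen [15] recently passed to tight frames. These works compare distances between one pair of measures. We know of no earlier description of the matrices generated by a whole family.

Our answer has four parts.

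- For $p<2$, we characterize the Max-K-SW matrices jointly for $K=1,\dots,d$ (Theorem 3.4). In particular, the comparison inequality of [12] is the only relation between Max-SW and Max-D-SW.
- For every $p$, the interior of the same set is realized by point clouds (Theorem 3.5).
- For $p>1$, finite variance creates an obstruction whose threshold is exactly $K$ (Theorem 3.7). Thus for $p\ge2$, Max-D-SW realizes matrices that Max-SW cannot.
- For compact families, the worst-case distortion grows linearly with the dimension of the family (Theorem 3.8).

Section 2 collects the tools, Section 3 proves these results, and Section 4 applies them to MDS. Section 5 concludes.

## 2. Preliminaries

Throughout, $d\ge2$ and $1\le p<\infty$. We write $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with finite $p$-th moment.

### 2.1. Projected Wasserstein distances

For $v\in\mathbb S^{d-1}$, let $\mu^v$ be the image of $\mu$ under $u\mapsto v\cdot u$, and let $Q_\mu^v$ be its quantile function. Then
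$$w_v(\mu,\nu):=W_p(\mu^v,\nu^v)=\|Q^v_\mu-Q^v_\nu\|_{L^p(0,1)}\le W_p(\mu,\nu).$$
The obvious coupling gives
$$\|Q_\mu^v-Q_\mu^{v'}\|_{L^p}\le|v-v'|\Big(\int|u|^p\,d\mu\Big)^{1/p}.\tag{2.1}$$

Suppose that $p>1$ and $w_v(\mu,\lambda)+w_v(\lambda,\nu)=w_v(\mu,\nu)>0$. Strict convexity of $L^p$ gives $Q^v_\lambda=(1-t)Q^v_\mu+tQ^v_\nu$, with $t=w_v(\mu,\lambda)/w_v(\mu,\nu)$. If the three measures have finite second moment matrices $M_\mu=\int uu^\top d\mu$, squaring and integrating yields
$$v^\top M_\lambda v=(1-t)\,v^\top M_\mu v+t\,v^\top M_\nu v-\kappa\,t(1-t),\qquad \kappa=\|Q_\mu^v-Q_\nu^v\|_{L^2}^2>0.\tag{2.2}$$

### 2.2. Max-K-Sliced Wasserstein distances

A *$K$-frame* is a family of $K$ orthonormal vectors. With the normalization of [12], set
$$D_K(\mu,\nu)=\max_{K\text{-frames }(v_1,\dots,v_K)}\ \sum_{k=1}^K w_{v_k}(\mu,\nu),\qquad 1\le K\le d.$$
Thus $D_1$ is Max-SW and $D_d$ is Max-D-SW. Each $D_K$ is a metric bounded by $KW_p$. Dilating $\mathbb R^d$ by $R$ multiplies it by $R$. Adding a vector to a frame, or deleting the smallest summand, gives
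$$D_K\le D_{K+1}\le\tfrac{K+1}{K}D_K\qquad(K<d).\tag{2.3}$$

### 2.3. Finite metric spaces

A map has *distortion at most $\Lambda$* if, after rescaling, it multiplies every distance by a factor in $[1/\Lambda,1]$. We use three published results. In the first, an ordered metric space is a metric space with a linear order, and copies preserve both structures.

**Theorem 2.1** (Nešetřil [14]). *Let $\mathsf A,\mathsf B$ be finite ordered metric spaces and $k\ge1$. There is a finite ordered metric space $\mathsf C$ such that, for every $k$-colouring of the copies of $\mathsf A$ in $\mathsf C$, some copy of $\mathsf B$ has all its copies of $\mathsf A$ of one colour.*

**Theorem 2.2** (Matoušek [13a]). *For each integer $q\ge2$, every $m$-point metric space embeds with distortion at most $2q-1$ in $\ell_\infty^k$, where $k=O(qm^{1/q}\log m)$.*

For all large $j$, fix a 3-regular expander $G_j$ on $2^j$ vertices. This means that every set $S$ of at most half the vertices has at least $c|S|$ outside neighbours, with $c>0$ independent of $j$. The diameter of $G_j$ is $O(j)$.

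**Theorem 2.3** (Matoušek [13b]). *If $f:G_j\to L^p$ moves by at most 1 along each edge, the average of $\|f(x)-f(y)\|_p^p$ over all pairs of vertices is bounded by a constant depending only on $p$ and $c$.*

### 2.4. Multidimensional scaling

For a metric $\rho$ on $m$ points, let $J=I-\frac1m\mathbf 1\mathbf 1^\top$ and $B=-\frac12J(\rho(i,j)^2)_{i,j}J$. Classical MDS plots the two leading eigenvectors of $B$, scaled by the square roots of their eigenvalues. The metric is Euclidean exactly when $B$ is positive semidefinite.

## 3. Main contributions

**Definition 3.1.** A tuple $(\rho_1,\dots,\rho_d)$ of metrics on a finite set $X$ is *admissible* if $\rho_K\le\rho_{K+1}\le\frac{K+1}K\rho_K$ for all $K<d$. It is *strictly admissible* if these inequalities and all triangle inequalities are strict on distinct points. Measures $(\mu_x)_{x\in X}$ *realize* the tuple if $D_K(\mu_x,\mu_y)=\rho_K(x,y)$ for all $K,x,y$.

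By (2.3), only admissible tuples can be realized. For the converse, we first build measures whose projected distances are prescribed in every direction.

### 3.1. Prescribing the projections

Fix an even integer $L>p$ and put $N=2d+L+2$. The following estimate is of a classical type (compare [17]). We prove the uniform version that we need.

**Lemma 3.2.** *Let $G\in C^N(\mathbb S^{d-1}\times\mathbb R)$ be even in each variable and vanish for $|t|\ge1$. Suppose that $\int t^jG(v,t)\,dt=0$ for all $v$ and $0\le j<L$. Then there is a real function $h$, depending linearly on $G$, such that $h(u)du$ projects to $G(v,t)dt$ in every direction $v$, and*
$$|h(u)|\le C_{d,L}\|G\|_{C^N}(1+|u|)^{-d-L}.$$

*Proof.* Normalize $\|G\|_{C^N}=1$. Put $\widehat G(v,r)=\int G(v,t)\cos(rt)\,dt$ and $a(\xi)=\widehat G(\xi/|\xi|,|\xi|)$.

Consider a derivative of $\widehat G$ of total order at most $d+L+1$, of which $j$ derivatives fall on $r$. For $0<r\le1$ it is $O(r^{L-j})$, by the moment conditions. For $r\ge1$ it is $O(r^{-d-1})$, after $d+1$ integrations by parts in $t$. Hence, for $|\beta|\le d+L+1$,
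$$|\partial^\beta a(\xi)|\le C|\xi|^{L-|\beta|}\quad(0<|\xi|\le1),\qquad|\partial^\beta a(\xi)|\le C|\xi|^{-d-1}\quad(|\xi|\ge1).$$
Let $h$ be the inverse Fourier transform of $a$. It is bounded, and it is real because $a$ is real and even.

Take a smooth cutoff $\zeta$, equal to 1 on the unit ball and supported in the ball of radius 2. For $|u|\ge2$, split $a$ into $a(\xi)\zeta(|u|\xi)$ and the remainder. The first part contributes $O(|u|^{-d-L})$ to $h(u)$. After $d+L+1$ integrations by parts, the second contributes at most
$$C|u|^{-d-L-1}\Big(1+\int_{1/|u|\le|\xi|\le1}|\xi|^{-d-1}d\xi\Big)\le C|u|^{-d-L}.$$
Thus $h$ is integrable and has Fourier transform $a$. Its projection in direction $v$ has Fourier transform $a(rv)=\widehat G(v,r)$, so it equals $G(v,\cdot)$. ∎

Let $\pi$ be the probability density proportional to $(1+|u|^2)^{-(d+L)/2}$. Its moments of order less than $L$ are finite. All its projections have the same smooth, positive, even density $g$.

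Choose a smooth odd function $b$, compactly supported in $(-1,1)$, with
$$\int|b|^pg\,dt=1,\qquad\int t^jb\,g\,dt=0\quad(0\le j<L).$$
For small $|s|$ we use one of two curves of probability measures on the line:

- the *linear curve* $\gamma_s=(g-s(bg)')\,dt$;
- when $L=2$, the *geodesic curve* $\gamma_s=(\mathrm{id}+sb)_\#(g\,dt)$.

In both cases $\gamma_s$ has density $g+\Gamma(s,\cdot)$, where $\Gamma$ is smooth, even in $t$, and zero when $|t|\ge1$ or $s=0$. Its moments in $t$ of order less than $L$ vanish. For the linear curve this follows by integration by parts. For the geodesic curve it follows from conservation of mass and symmetry.

On the geodesic curve the maps $\mathrm{id}+sb$ are increasing, so $W_p(\gamma_s,\gamma_{s'})=|s-s'|$.

On the linear curve the distribution function is $F_s=F_0-sbg$. The increasing map $T_s=F_s^{-1}\circ F_0$ is smooth in $(s,t)$, equals the identity for $|t|\ge1$, and satisfies $\partial_sT_s|_{s=0}=b$. Therefore
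$$W_p(\gamma_s,\gamma_{s'})=\|T_s-T_{s'}\|_{L^p(g)}=|s-s'|\,\big(1+O(|s|+|s'|)\big).$$
When $p=1$ there is no error term, since $W_1(\gamma_s,\gamma_{s'})=\int|F_s-F_{s'}|\,dt=|s-s'|$.

Now let $\Phi$ be an even function on $\mathbb S^{d-1}$ with small $C^N$ norm. Apply Lemma 3.2 to $G(v,t)=\Gamma(\Phi(v),t)$. Since $\Gamma(0,\cdot)=0$, we have $\|G\|_{C^N}\le C\|\Phi\|_{C^N}$, and so $|h|\le\pi/2$. Hence $\lambda_\Phi=(\pi+h)\,du$ is a probability measure, and
$$\lambda_\Phi^v=\gamma_{\Phi(v)}\qquad\text{for every }v.\tag{3.1}$$
To remove the smallness assumption, take $R$ large and let $\mu_\Phi$ be the dilation of $\lambda_{\Phi/R}$ by $R$. We have proved the following.

**Proposition 3.3.** *Let $\mathcal B$ be a bounded set of even functions in $C^N(\mathbb S^{d-1})$, and let $\varepsilon>0$. There are measures $\mu_\Phi\in\mathcal P_p$, $\Phi\in\mathcal B$, such that*
$$(1-\varepsilon)|\Phi(v)-\Psi(v)|\le w_v(\mu_\Phi,\mu_\Psi)\le(1+\varepsilon)|\Phi(v)-\Psi(v)|$$
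*for all $\Phi,\Psi\in\mathcal B$ and all $v$. Their densities lie between $\frac12$ and $\frac32$ times a fixed dilate of $\pi$. With the linear curve, $\mu_\Phi$ depends affinely on $\Phi$. One may take $\varepsilon=0$ if $p=1$, or if $p<2$, $L=2$ and the geodesic curve is used.*

### 3.2. Exact realization for $p<2$

Choose finitely many frames $E_a$, of prescribed sizes, so that no vector of one frame is parallel or orthogonal to a vector of another. Independent Haar-random frames have this property almost surely.

For each vector $\theta$ of these frames, choose a smooth even function $\chi_\theta:\mathbb S^{d-1}\to[0,1]$ with $\chi_\theta(\theta)=1$, supported very near $\pm\theta$. If the supports are small enough, then:

- they are pairwise disjoint;
- a frame has at most one vector in each support;
- a frame cannot meet supports belonging to two different $E_a$.

Consequently, for any real numbers $c_\theta$,
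$$\max_{K\text{-frames}}\ \sum_{k=1}^K\Big|\sum_\theta c_\theta\chi_\theta(v_k)\Big|=\max_a\ \max_{S\subset E_a,\ |S|\le K}\ \sum_{\theta\in S}|c_\theta|.\tag{3.2}$$
The three properties give "$\le$". Completing $S$ to a $K$-frame gives "$\ge$".

Let $\rho=(\rho_1,\dots,\rho_d)$ be admissible. For $1\le l\le d$ and $z\in X$, take a frame $E_{l,z}$ of size $l$. Using Fréchet's coordinates $x\mapsto\rho_l(x,z)$, define
$$\Phi_x^\rho=\sum_{l=1}^d\sum_{z\in X}\frac{\rho_l(x,z)}{l}\sum_{\theta\in E_{l,z}}\chi_\theta .$$
We have $\max_z|\rho_l(x,z)-\rho_l(y,z)|=\rho_l(x,y)$. Hence (3.2) gives
$$\max_{K\text{-frames}}\sum_{k=1}^K|\Phi^\rho_x(v_k)-\Phi^\rho_y(v_k)|=\max_l\frac{\min(l,K)}{l}\,\rho_l(x,y)=\rho_K(x,y).\tag{3.3}$$
The last equality holds because $\rho_l\le\rho_K$ for $l\le K$, while $\rho_l/l\le\rho_K/K$ for $l\ge K$. Proposition 3.3 with $\varepsilon=0$ now gives our first theorem.

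**Theorem 3.4.** *Let $1\le p<2$. A tuple of metrics on a finite set is realized by measures in $\mathcal P_p$ if and only if it is admissible. In particular, every finite metric space embeds isometrically in $(\mathcal P_p,D_K)$ for every $K$.*

*The measures can be chosen with densities comparable to $(1+|u|)^{-d-2}$. If $p=1$, they can instead be chosen with any prescribed number of finite moments.*

For the second assertion, take all the $\rho_K$ equal to the given metric.

### 3.3. Point clouds for every $p$

An *$n$-point cloud* is a measure $\frac1n\sum_{i=1}^n\delta_{u_i}$, with repetitions allowed.

Let $\rho^0$ be strictly admissible. Regard tuples as vectors of off-diagonal distances. For some $r>0$, the closed sup-norm ball $\mathcal U$ of centre $\rho^0$ and radius $r$ consists of admissible tuples. The functions $\Phi_x^\rho$ are linear in $\rho$. By (3.3) and Proposition 3.3 with the linear curve, there are measures $\mu_x^\rho$, affine in $\rho\in\mathcal U$, with
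$$|D_K(\mu_x^\rho,\mu_y^\rho)-\rho_K(x,y)|\le r/2 .$$

We discretize them continuously. All are dominated by one finite measure with finite $p$-th moment. So there is a Borel map $\psi:\mathbb R^d\to\{z_1,\dots,z_k\}\subset\mathbb R^d$ with $W_p(\mu_x^\rho,\psi_\#\mu_x^\rho)\le r/(8d)$ for all $x$ and $\rho$. The weights of $\psi_\#\mu_x^\rho$ are continuous in $\rho$.

Let $Z:[0,1]\to\mathbb R^d$ take the values $z_1,\dots,z_k$ on consecutive intervals whose lengths are these weights. Let $\nu_x^\rho$ be the cloud formed by the averages of $Z$ over the intervals $[(i-1)/n,i/n]$. It depends continuously on $\rho$. Since $Z$ is constant on all but at most $k$ of these intervals,
$$W_p(\nu_x^\rho,\psi_\#\mu_x^\rho)\le(k/n)^{1/p}\operatorname{diam}\{z_1,\dots,z_k\}\le r/(8d)$$
for all large $n$.

Let $\mathcal D(\rho)$ be the tuple of distances $D_K(\nu_x^\rho,\nu_y^\rho)$. Using $D_K\le dW_p$, we see that $\mathcal D$ is continuous and that $\|\mathcal D(\rho)-\rho\|_\infty\le r$. Thus $\rho\mapsto\rho^0+\rho-\mathcal D(\rho)$ maps $\mathcal U$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal D(\rho)=\rho^0$.

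**Theorem 3.5.** *Let $1\le p<\infty$. Every strictly admissible tuple is realized exactly by $n$-point clouds, for all sufficiently large $n$.*

**Remark.** If a metric $\rho$ has strict triangle inequalities, the tuple $\rho_K=\sqrt{K/d}\,\rho$ is strictly admissible. Hence $\rho$ is a Max-D-SW matrix of point clouds. Adding $\varepsilon\sqrt K$ to the off-diagonal entries of $\rho_K$ makes any admissible tuple strictly admissible. So, for every $p$, all admissible tuples are limits of realizable ones.

### 3.4. The threshold under finite variance

It remains to consider metrics with equalities in the triangle inequality. In this subsection $p>1$, and all measures lie in $\mathcal P_{\max(p,2)}$. This is no restriction when $p\ge2$. Fix $K\le d$.

*Integer distances up to $K$*

Let $\rho$ have nonzero values in $\{1,\dots,K\}$. For each $z\in X$, take a frame $(\theta_{z,1},\dots,\theta_{z,K})$ as in Section 3.2. For small $\delta>0$, put
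$$\Phi_x=\delta\sum_{z\in X}\ \sum_{1\le k\le\rho(x,z)}\chi_{\theta_{z,k}} .$$
Use the measures $\lambda_{\Phi_x}$ of (3.1), with the linear curve and $L>\max(p,2)$.

The projections of $\lambda_{\Phi_x}$ and $\lambda_{\Phi_y}$ differ only on supports of bumps that occur in exactly one of $\Phi_x,\Phi_y$. There they are $\gamma_0$ and $\gamma_s$, with $s=\delta\chi_\theta(v)\in[0,\delta]$. Since $\gamma_s$ is a mixture of $\gamma_0$ and $\gamma_\delta$, their distance is at most $W_p(\gamma_0,\gamma_\delta)$, with equality at $v=\theta$.

The frame indexed by $z$ has $|\rho(x,z)-\rho(y,z)|\le K$ such bumps. The argument for (3.2) therefore gives
$$D_K(\lambda_{\Phi_x},\lambda_{\Phi_y})=W_p(\gamma_0,\gamma_\delta)\,\rho(x,y).$$
After a dilation, this is an isometric embedding.

*Integer distances up to $K+1$*

Identity (2.2) forces the second moment matrices to vary along geodesics. These matrices lie in a space of fixed dimension, and we shall use Ramsey's principle to find a geodesic on which they vary too little. No bound on the matrices is available, so we need a pigeonhole principle that is free of scale.

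**Lemma 3.6.** *Given $k\ge1$ and $0<\eta<1$, there is $T$ with the following property. For any $y_1,\dots,y_T\in\mathbb R^k$, there are $i<j$ such that every linear functional $\ell$ satisfies*
$$|\ell(y_i-y_j)|\le\eta\max_{a,b\notin\{i,j\}}|\ell(y_a-y_b)|.$$

*Proof.* Among the points, choose a simplex of maximal volume in their affine span, and call its vertices $o_0,\dots,o_{k'}$, where $k'\le k$. Each point equals $o_0+\sum_{a=1}^{k'}c_a(o_a-o_0)$. Here $|c_a|\le1$, because replacing $o_a$ by that point multiplies the volume by $|c_a|$.

If $T>k+1+\lceil2k/\eta\rceil^k$, two indices not used as vertices have all their coefficients within $\eta/k$ of each other. These indices work. ∎

Set
$$\Delta=K+1,\quad\Delta_-=\lfloor\Delta/2\rfloor,\quad\Delta_+=\lceil\Delta/2\rceil,\quad\tau=\frac1{K\Delta},\quad\eta=\frac\tau4 .$$
Take $T$ from Lemma 3.6 for the space of symmetric $d\times d$ matrices. Let $\mathsf A$ be the ordered space of $T$ points at mutual distance $\Delta_+$.

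The space $\mathsf B$ consists of points $x_0,\dots,x_\Delta$, a point $y$, and three groups of *witnesses*. They are ordered as
$$\text{first group}<x_0<\dots<x_\Delta<\text{second group}<y<\text{third group}.$$
Each group contains $T$ *left* witnesses and $T$ *right* witnesses. The distances are as follows:

- $\rho(x_l,x_{l'})=|l-l'|$;
- a left witness is at distance $\Delta_-$ from $x_0$;
- a right witness is at distance $\Delta_-$ from $x_\Delta$;
- all remaining distances equal $\Delta_+$.

This is a metric. A triangle with at most one of the $x_l$ has its sides in $\{\Delta_-,\Delta_+\}$, and $\Delta_+\le2\Delta_-$. In a triangle with exactly two of the $x_l$, the two other sides have sum at least $\Delta$ and differ by at most 1. Note that every witness $z$ satisfies $\rho(x_0,z)+\rho(z,x_\Delta)=\Delta$.

Take $\mathsf C$ from Theorem 2.1 with $\binom T2$ colours. Let $X$ be $\mathsf C$ with its metric $\rho$ replaced by $\min(\lceil\rho\rceil,\Delta)$. This is a metric with nonzero values in $\{1,\dots,\Delta\}$, and the original copies of $\mathsf A$ and $\mathsf B$ are unchanged.

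Suppose that $x\mapsto\mu_x$ embeds $X$ isometrically for $D_K$. Write $M_x$ for $M_{\mu_x}$, and $w_v(x,x')$ for $w_v(\mu_x,\mu_{x'})$. Colour each copy of $\mathsf A$ in $\mathsf C$ by a pair $(i,j)$ that Lemma 3.6 provides for its $T$ matrices. Fix a copy of $\mathsf B$ on which the colour is a constant pair $(i,j)$.

For each $l$, form a copy of $\mathsf A$ with $x_l$ in position $i$, with $y$ in position $j$, and with witnesses elsewhere. Use right witnesses if $l<\Delta$ and left witnesses if $l=\Delta$, so that all distances equal $\Delta_+$. It follows that, for every $v$,
$$|v^\top(M_{x_l}-M_y)v|\le\eta\max_{z,z'\text{ witnesses}}|v^\top(M_z-M_{z'})v|\qquad(0\le l\le\Delta).\tag{3.4}$$

Let $(v_1,\dots,v_K)$ be an optimal frame for the pair $x_0,x_\Delta$. For any chain $z_0=x_0,z_1,\dots,z_r=x_\Delta$ of total length $\Delta$,
$$\Delta=\sum_kw_{v_k}(x_0,x_\Delta)\le\sum_l\sum_kw_{v_k}(z_{l-1},z_l)\le\sum_l\rho(z_{l-1},z_l)=\Delta .$$
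So each $w_{v_k}$ is additive along the chain, and $\sum_kw_{v_k}(z_{l-1},z_l)=\rho(z_{l-1},z_l)$ for every $l$.

Apply this to the chain $x_0,\dots,x_\Delta$. Each of its $K+1$ steps has length at least $1/K$ in one of the $K$ directions. Two steps must share a direction $v$. Hence some $x_l$ satisfies
$$t:=\frac{w_v(x_0,x_l)}{w_v(x_0,x_\Delta)}\in[\tau,1-\tau].$$

Define the polynomial
$$P(s)=(1-s)\,v^\top M_{x_0}v+s\,v^\top M_{x_\Delta}v-\kappa\,s(1-s),$$
with $\kappa>0$ as in (2.2) for the pair $\mu_{x_0},\mu_{x_\Delta}$. Let $\omega=\max_{[0,1]}P-\min_{[0,1]}P$, which is positive. By (2.2), $v^\top M_{x_l}v=P(t)$.

For each witness $z$, additivity along $x_0,z,x_\Delta$ and (2.2) show that $v^\top M_zv\in P([0,1])$. By (3.4), the numbers $P(0),P(t),P(1)$ therefore differ pairwise by at most $2\eta\omega$. Consequently
$$\kappa\tau/2\le\kappa\,t(1-t)=(1-t)P(0)+tP(1)-P(t)\le2\eta\omega=\tau\omega/2,$$
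so $\kappa\le\omega$. But then
$$\omega\le|P(1)-P(0)|+\kappa/4\le\tau\omega/2+\omega/4\le\omega/2,$$
which is a contradiction. Together with Theorem 3.4, the two constructions prove the following.

**Theorem 3.7.** *Let $p>1$, $1\le K\le d$ and $\Delta\in\mathbb N$. Every finite metric space with nonzero distances in $\{1,\dots,\Delta\}$ embeds isometrically in $(\mathcal P_{\max(p,2)},D_K)$ if and only if $\Delta\le K$.*

*In particular, for $1\le p<\infty$, the Max-D-SW distance on $\mathcal P_p$ realizes every finite metric if and only if $p<2$.*

**Remark.** For $1<p<2$, some finite metrics thus require a measure of infinite variance. The measures of Theorem 3.4 have tails $\mu(|u|>t)\asymp t^{-2}$, and this exponent cannot be increased.

### 3.5. Compact families

The patterns studied in [12] discretize continuous families, such as a rotating object. We now allow a compact index space $(X,\rho)$. Say that $X$ has *dimension at most $\alpha$* if it is covered by $O(\varepsilon^{-\alpha})$ balls of radius $\varepsilon$ as $\varepsilon\to0$. Let $\alpha\ge1$.

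*An embedding*

Assume $\operatorname{diam}X\le1$ and put $q=\lceil(4N+4)\alpha\rceil$. For $j\ge0$, take a net of $X$ with mesh $\varepsilon_j=2^{-j}/(32q)$ and $O(2^{j\alpha})$ points. Apply Theorem 2.2 to this net, and extend the coordinates to 1-Lipschitz functions on $X$. This gives $O((j+1)2^{j\alpha/q})$ functions.

If $2^{-j-1}<\rho(x,y)\le2^{-j}$, one of these functions satisfies
$$|f(x)-f(y)|\ge\frac{\rho(x,y)-2\varepsilon_j}{2q}-2\varepsilon_j\ge\frac{\rho(x,y)}{4q}.$$
Replace each $f$ at level $j$ by the two 1-Lipschitz functions $2^{-j}\cos(2^jf)$ and $2^{-j}\sin(2^jf)$. For the pair above, $2^j|f(x)-f(y)|\le1$, so one of the two retains at least half the difference.

List the new functions as $f_1,f_2,\dots$ in order of increasing level. An index at level $j$ is $O(2^{2j\alpha/q})$. Hence
$$\|f_n\|_\infty=O(n^{-2N-2}),\qquad\frac{\rho(x,y)}{8q}\le\sup_n|f_n(x)-f_n(y)|\le\rho(x,y).$$

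Choose smooth even bumps $\chi_n$ with values in $[0,1]$, maximum 1, and disjoint supports of radii proportional to $n^{-2}$. Then we may take $\|\chi_n\|_{C^N}=O(n^{2N})$. Since the radii are summable, the supports fit in a pair of antipodal caps containing no two orthogonal vectors.

The functions $\Phi_x=\sum_nf_n(x)\chi_n$ form a bounded subset of $C^N$. Each frame meets the caps at most once, so the maximum of $\sum_k|\Phi_x(v_k)-\Phi_y(v_k)|$ over $K$-frames is $\sup_n|f_n(x)-f_n(y)|$. Proposition 3.3 with $\varepsilon=1/2$ gives an embedding of distortion at most $24q$.

*A matching obstruction*

Give the edges of $G_j$ length $e_j=2^{-j/\alpha}/j$. Glue these graphs at a common vertex, and let $X$ be the vertex set with the path metric. Since $G_j$ has $2^j$ vertices and diameter $O(2^{-j/\alpha})$, the space $X$ is compact and has dimension at most $\alpha$.

Suppose that $\rho/\Lambda\le D_K\le\rho$ for an embedding $x\mapsto\mu_x$. The image is bounded for $D_1$, so its $p$-th moments are bounded by some $R^p$. Take a net $V$ of the sphere with mesh $e_j/R$ and
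$$\log|V|\le(d-1)j/\alpha+O(\log j).$$
Below, $C$ and $c$ denote positive constants independent of $j$ and $\alpha$.

For $v\in V$, the map $x\mapsto Q^v_{\mu_x}\in L^p$ moves by at most $e_j$ along each edge of $G_j$. By Theorem 2.3 and Markov's inequality, a ball of radius $Ce_j$ contains the images of at least half the vertices. By expansion, for each integer $t\ge0$, the concentric ball of radius $(C+t)e_j$ misses at most a fraction $e^{-ct}$ of the vertices.

Take $t=\lceil c^{-1}\log(2|V|)\rceil$. Then at least half the vertices have their images in the enlarged balls for all $v\in V$ simultaneously. The degree is 3, so two such vertices $x,y$ satisfy $\rho(x,y)\ge cje_j$. By (2.1),
$$cje_j/\Lambda\le D_K(\mu_x,\mu_y)\le2K(C+t+1)\,e_j .$$
Dividing by $je_j$ and letting $j\to\infty$ shows that $\Lambda$ is at least a constant multiple of $\alpha$.

**Theorem 3.8.** *There are positive constants $c_1,c_2$, depending only on $d$ and $p$, such that the following hold for all $\alpha\ge1$ and $1\le K\le d$.*

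- *Every compact metric space of dimension at most $\alpha$ embeds in $(\mathcal P_p,D_K)$ with distortion at most $c_2\alpha$.*
- *Some such space admits no embedding with distortion less than $c_1\alpha$.*

**Remark.** Rescale the examples for $\alpha=1,2,\dots$ so that their diameters tend to zero, and glue them at a point. The resulting compact space has no bi-Lipschitz embedding in $(\mathcal P_p,D_K)$. For $p<2$, each of its finite subsets nevertheless embeds isometrically.

## 4. Applications

### 4.1. The comparison between Max-SW and Max-D-SW

The inequality $D_1\le D_d\le dD_1$ appears in [12]. Conversely, let $\rho,\sigma$ be metrics on a finite set with $\rho\le\sigma\le d\rho$. The convex combinations
$$\rho_K=\rho+\frac{K-1}{d-1}(\sigma-\rho)$$
are metrics and are nondecreasing in $K$. The quotients
$$\frac{\rho_K}{K}=\frac{\sigma-\rho}{d-1}+\frac{d\rho-\sigma}{(d-1)K}$$
are nonincreasing in $K$, so the tuple is admissible.

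For $p<2$, one family of measures therefore has Max-SW matrix $\rho$ and Max-D-SW matrix $\sigma$. If the comparison and triangle inequalities are strict, point clouds achieve this for every $p$.

### 4.2. Unrelated MDS pictures of the same data

For each $K$, choose an $m\times2$ matrix $U_K$ with orthonormal columns orthogonal to $\mathbf 1$. Every planar configuration not contained in a line is an affine image of the rows of such a matrix. Set
$$B_K=K\big(J+\varepsilon\,U_K\operatorname{diag}(2,1)U_K^\top\big),\qquad\rho_K(i,j)^2=(B_K)_{ii}+(B_K)_{jj}-2(B_K)_{ij}.$$
As $\varepsilon\to0$, the off-diagonal entries of $\rho_K$ tend to $\sqrt{2K}$. So the tuple is strictly admissible for small $\varepsilon>0$, and Theorem 3.5 realizes it by point clouds.

The centred Gram matrix for $D_K$ is $B_K$. Its two leading eigenvalues are simple, and their eigenvectors are the columns of $U_K$. Thus one family of clouds can display any two prescribed pictures under Max-SW and Max-D-SW, up to affine maps. The spectral gaps in this example are small.

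The matrices can also be as far from Euclidean as a metric can be. Bourgain [3] showed that every $m$-point metric embeds in Hilbert space with distortion $O(\log m)$, and expanders show that this is sharp [10]. By Theorem 3.5, the worst Euclidean distortion of $m$ planar point clouds under Max-D-SW has order $\log m$.

### 4.3. A small matrix that separates the two distances

Let $p\ge2$. Take points $a_i,a_i'$, $1\le i\le r$, with $\rho(a_i,a_i')=2$ and all other distances equal to 1. Theorem 3.7 realizes this metric by Max-D-SW.

Suppose that Max-SW realizes it too. Let $v_i$ be an optimal direction for the pair $a_i,a_i'$, and put $S_i=(M_{a_i}+M_{a_i'})/2$. In direction $v_i$, every other point is the midpoint of this pair. By (2.2),
$$v_i^\top S_jv_i=c_i+\delta_{ij}\kappa_i/4$$
for some numbers $c_i$ and $\kappa_i>0$. This $r\times r$ matrix is an invertible diagonal matrix plus a matrix of rank at most one, so its rank is at least $r-1$. It also factors through the symmetric $d\times d$ matrices, so its rank is at most $d(d+1)/2$.

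Hence Max-SW fails when $r\ge d(d+1)/2+2$. In the plane, ten points suffice to separate the two distances.

## 5. Conclusion

For $p<2$, Max-D-SW imposes no constraint on a finite distance matrix beyond the metric axioms. Its only link with the Max-SW matrix is the elementary comparison between them. Guarantees for MDS with these distances must therefore use further assumptions on the distributions. For $p\ge2$, second moments obstruct exact realization, and each added direction raises the attainable integer diameter by exactly one.

We have not determined the smallest cloud size in Theorem 3.5, the full set of realizable boundary tuples for $p\ge2$, or the dependence on $d$ in Theorem 3.8.
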